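# On the success of quadratic penalty embeddings for random polynomial optimization problems.

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quadratic penalty embedding is studied for the minimization of an isotropic Gaussian polynomial on the $n$-dimensional sphere under $m$ Gaussian homogeneous equations. The degrees are bounded, those of the equations are at least two, and $m/n$ tends to a limit less than one. We find an explicit number $\rho$ with the following properties. If $\rho<1$, then with probability exponentially close to one the curve through the starting point has no singularities, has a condition number bounded independently of $n$, and ends at the only local minimizer of the problem. If $\rho>1$, this condition number is unbounded and the mean number of local minimizers grows exponentially. If $\rho\ge1$, no procedure that is Lipschitz in the normalized data, uniformly in $n$, finds a well-conditioned critical point with non-vanishing probability. For a linear objective and equations of degree $d$, the condition $\rho<1$ reads $\lim m/n<d/(2d-1)$.

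## 1 Introduction.

A penalty method can be read as a procedure that follows a curve of critical points of a one-parametric optimization problem. Poore and Al-Hassan [23] showed that the ill-conditioning caused by a large penalty parameter disappears when the multipliers are kept as variables. The singularities of the curve are a more serious obstacle. For generic one-parametric problems they were classified by Jongen, Jonker and Twilt [17], and pathfollowing procedures based on this classification are described in [13].

Several embeddings have been analyzed with these tools (see [6], [7], [9]). For the quadratic penalty embedding, Gómez Bofill [10] proved that regularity in the sense of [17] is a generic property of the original problem. Such a result tells us which singularities can appear. It does not tell us whether they do appear, whether the curve reaches the original problem, or how good its endpoint is. The experiments of [10] were much more favourable than the theory guarantees. Recent complexity bounds for penalty methods, such as [12], concern approximate stationary points and assume a regularity condition on the constraints.

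Our purpose is to answer these questions for random problems of large dimension with equality constraints, and to decide whether another embedding could do better. We use the Gaussian polynomials that are standard in the complexity theory of continuation methods [24].

The closest earlier results have no constraints besides the sphere. Fyodorov [8] found the threshold at which a Gaussian function on the sphere passes from two critical points to exponentially many in the mean; see also [2], [4], [15]. The case $m=0$ of our Theorem 1 is essentially contained in these works. Montanari and Subag [20], [21] study algorithms for solving random equations, without an objective function. Kent-Dobias [18] computes the mean Euler characteristic of the solution set by methods of statistical physics. He uses a linear height function, and one of his saddle points corresponds to our optimal value for a linear objective. Lipschitz algorithms are studied in [14] and [21], and obstructions to finding stable local optima of spin glasses in [16]. To our knowledge, the threshold for problems with a proportional number of nonlinear constraints is new.

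A *Gaussian form of degree $d$* is a polynomial $\langle\omega,x^{\otimes d}\rangle$, $x\in\mathbb R^{n+1}$, where the tensor $\omega$ has independent standard Gaussian entries. Consider the problem

$$P\qquad \min\{f(x)\mid x\in M\},\qquad M=\{x\in S^n\mid h_i(x)=0,\ i=1,\dots,m\}.$$

Each $h_i$ is a Gaussian form whose degree $d_i$ belongs to a fixed finite set of integers $d\ge2$. The number $m_d$ of constraints of degree $d$ satisfies $m_d/n\to\alpha_d>0$. The objective is $f=\sqrt n\sum_{k\ge1}\sqrt{\xi_k}\,H_k$, where $H_k$ is a Gaussian form of degree $k$. The sum is finite, and the numbers $\xi_k\ge0$ are fixed and not all zero. All forms are independent. We put

$$\alpha=\sum_d\alpha_d,\quad \sigma=\sum_d\frac{\alpha_d}{d},\quad \xi'=\sum_kk\xi_k,\quad \xi''=\sum_kk(k-1)\xi_k,\quad \gamma=\frac{\xi''}{\xi'},$$

and suppose throughout that $\alpha<1$. The decisive number is

$$\rho=\gamma(1-\sigma)+2\alpha-\sigma. \tag{1}$$

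We use the embedding of [9], [10], with the sphere in place of the compactification constraint:

$$\widehat P(t)\qquad \min\{tf(x)+(1-t)\|x-x^0\|^2+\|v\|^2\mid x\in S^n,\ th(x)+(1-t)v=0\},\quad t\in[0,1].$$

The vector $x^0\sim N(0,\frac n4I)$ is independent of the data. The starting point is $(x^0/\|x^0\|,0)$.

The following concepts and results are taken as known:

- Generalized critical points, the linear independence constraint qualification (LICQ), and points of Type 1, that is, nondegenerate critical points [17].
- The Kac–Rice formula for the mean number of zeros of a Gaussian field [3, Chapter 6].
- Gaussian concentration for Lipschitz functions, and the usual bounds for the extreme singular values of Gaussian matrices.

In the second section we state the results and reduce them to three claims. These are proved in the third section. The fourth section contains examples.

The letters $c,C$ denote positive constants independent of $n$. An event is *overwhelmingly likely* if its probability is at least $1-e^{-cn}$ for large $n$. For numbers $\varphi_d$ indexed by the degrees we write $\langle\varphi\rangle=\sum_d\alpha_d\varphi_d$, and we put $\theta_d=1/d$.

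## 2 Threshold result.

We first write the embedding as an expanded Lagrangian system in the sense of [23], scaled so that its coefficients are of order one. Put

$$c_t^2=t^2(\xi'+\xi'')+(1-t)^2,\qquad \kappa=\frac{\sqrt2\,t}{\sqrt{2t^2+c_t(1-t)^2}},\qquad \tau=1-\kappa^2,$$

and $F_t(x)=(tf(x)-2(1-t)\,x\cdot x^0)/c_t$. On $S^n\times\mathbb R^m$ define

$$\Xi_t(x,q)=\frac{F_t(x)}n+\kappa\,\frac{q\cdot h(x)}{\sqrt n}-\frac\tau2\|q\|^2.$$

For $t<1$, the function $nc_t\max_q\Xi_t$ is, up to an additive constant, the penalty function obtained by eliminating $v$ from $\widehat P(t)$. For $t=1$, $\Xi_t$ is a Lagrangian of $P$. The critical points of $\Xi_t$ therefore correspond to the critical points of $\widehat P(t)$, with

$$v=-\sqrt n\,c_t(1-t)\,q\big/\sqrt{4t^2+2c_t(1-t)^2}.$$

The Riemannian Hessian of $\Xi_t$ has the form

$$K=\begin{pmatrix}A&B^T\\ B&-\tau I\end{pmatrix}.$$

Let $\Lambda$ be the smallest eigenvalue of $A+B^TB/\tau$ if $\tau>0$, and of $A$ restricted to $\ker B$ if $\tau=0$. A critical point is of Type 1 when $K$ is invertible. It is then a local minimizer exactly when $\Lambda>0$, or equivalently when $K$ has $n$ positive eigenvalues. By the Parametrized Sard's Theorem, the LICQ holds on $M$ almost surely, and for each fixed $t$ all critical points are almost surely of Type 1.

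**Theorem 1**

*(a) Let $\rho<1$. There is a constant $C$ such that each of the following statements is overwhelmingly likely.*

1. *The curve of critical points through the starting point is the graph of a smooth function of $t\in[0,1]$. It consists of local minimizers of Type 1, and $\|K\|,\|K^{-1}\|\le C$ along it.*
2. *Its endpoint is the only local minimizer of $P$, and hence the global one. For any $t$ fixed in advance, $\widehat P(t)$ also has only one local minimizer.*
3. *The endpoint is computed to any accuracy $\varepsilon<1/2$ by $C+\log_2\log_2(1/\varepsilon)$ Newton steps.*

*Moreover, $n^{-1}\min_Mf\to-\sqrt{\xi'(1-\sigma)}$ in probability.*

*(b) Let $\rho>1$. For every $\delta>0$ there is $t<1$ for which it is overwhelmingly likely that the curve reaches $t$, and that $\Lambda<\delta$ and $\|K^{-1}\|>1/\delta$ there. The mean number of local minimizers of $P$ is at least $e^{cn}$ for large $n$.*

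The second result shows that the threshold does not come from the choice of the embedding. Let $\omega$ be the standard Gaussian vector of all coefficients of $f$ and $h$.

**Definition 1**

*A $C$-stable selection on a Borel set $\Omega$ assigns to each $\omega\in\Omega$ a critical point $X(\omega)=(x,q)$ of $\Xi_1$, of any index, such that $\|q\|\le C$, $\|K^{-1}\|\le C$ and*

$$\|X(\omega)-X(\omega')\|\le C\|\omega-\omega'\|/\sqrt n\qquad(\omega,\omega'\in\Omega).$$

*We denote by $p_n(C)$ the supremum of $\mathbb P(\Omega)$ over all sets that carry such a selection.*

**Theorem 2**

*If $\rho<1$, then $p_n(C)\to1$ for some $C$, and the endpoint of the penalty curve is such a selection. If $\rho\ge1$, then $p_n(C)\to0$ for every $C$.*

To see the meaning for other embeddings, consider any homotopy $\Theta(Z,t,\omega)=0$ with a starting point independent of $\omega$. Suppose that for $\omega\in\Omega$:

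- its curve reaches $t=1$, with $\|D_Z\Theta^{-1}\|\le C$ along it;
- within distance one of the curve, $D_Z\Theta$ is $C$-Lipschitz in $Z$, and $\Theta$ is $C$-Lipschitz in $\omega/\sqrt n$;
- fixed components of $Z(1)$ form a critical point of $\Xi_1$ with $\|q\|,\|K^{-1}\|\le C$.

As long as it is at most one, the distance $\Delta(t)$ of the curves for $\omega,\omega'\in\Omega$ satisfies $\Delta\le C^2(\Delta^2+\|\omega-\omega'\|/\sqrt n)$. Since $\Delta$ is continuous and $\Delta(0)=0$, the endpoint is a stable selection. By Theorem 2, such a homotopy succeeds with vanishing probability when $\rho\ge1$.

To state the claims, put

$$\gamma_t=\frac{t^2\xi''}{t^2\xi'+(1-t)^2},\qquad w_d=w_d(G)=\frac{\kappa^2dG}{\tau+\kappa^2dG}\quad(G>0).$$

Define $G_t$ and $\rho_t$ by

$$\frac{G_t^2}{1+\gamma_t}+\langle\theta w^2\rangle=1,\qquad \rho_t=\gamma_t\big(1-\langle\theta w^2\rangle\big)+\langle(2-\theta)w^2\rangle,\qquad w=w(G_t). \tag{2}$$

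The left side of the first equation increases strictly with $G_t$. Hence $G_t$ is unique and continuous in $t$, and $G_t^2\ge1/2$. We have $\rho_0=0$ and $\rho_1=\rho$. The inequality $\rho_t<1$ implies $\gamma_t<1$. If $\rho<1$, then $\rho_t\le\rho$ for all $t$, because $\gamma_t\le\gamma<1$ and $w\le1$.

**Claim 1**

*There is a continuous function $\Lambda_t$ on $\{t\in[0,1]\mid\rho_t<1\}$, with $0<\Lambda_t\le\sqrt2(1-\rho_t)$, that has the following property. Fix $\delta>0$ and $t>0$ with $\rho_t<1$. Then it is overwhelmingly likely that every local minimizer of $\widehat P(t)$ satisfies*

$$|\Lambda-\Lambda_t|\le\delta,\quad \|q\|\le1,\quad BB^T+\tau^2I\succeq\frac{(1-\sqrt\alpha)^2}{6}I,\quad \Big|\frac{F_t(x)}n+\frac{G_t}{1+\gamma_t}\Big|\le\delta.$$

**Claim 2**

*Let $\rho>1$ and $\lambda=(1-\alpha)/(\rho-\alpha)$. The number $N$ of local minimizers of $P$ satisfies*

$$\liminf_{n\to\infty}\frac1n\log\mathbb EN\ \ge\ \frac{1-\alpha}2\Big(\log\frac1\lambda-\frac{2(1-\lambda)}{1+\lambda}\Big)>0.$$

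**Claim 3**

*If $\limsup_np_n(C)>0$ for some $C$, then $\rho<1$.*

The reduction to these claims uses two elementary facts. By a net argument, it is overwhelmingly likely that all Gaussian multilinear forms involved have norm $O(\sqrt n)$. In that case

$$F_t/n\ \text{ and }\ h/\sqrt n\ \text{ have derivatives of order}\le3\text{ in }(x,t)\text{ bounded by }C_0\text{ on the unit ball.} \tag{3}$$

**Lemma 1**

*If $\|K\|\le C$, $\Lambda\ge c$ and $BB^T+\tau^2I\succeq cI$, then $\|K^{-1}\|$ is bounded in terms of $C$ and $c$.*

*Proof:* Let $(p,p')$ be a unit vector with $\|K(p,p')\|=\varepsilon\le1$. Then $\|Bp-\tau p'\|\le\varepsilon$, and multiplication by $(p,-p')$ gives $p^TAp+\tau\|p'\|^2\le\varepsilon$. The vector lies within $O(\varepsilon)$ of the kernel of $(B,-\tau I)$, on which this quadratic form is at least $c\|p\|^2$. Hence $p=O(\sqrt\varepsilon)$. It follows that $B^Tp'$ and $\tau p'$, and therefore $p'$, are $O(\sqrt\varepsilon)$. Thus $\varepsilon$ is bounded below. $\Box$

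*Proof of Theorems 1 and 2:* Suppose that $\rho_t<1$ on $[0,T]$, and take $\delta\le\frac12\min_{[0,T]}\Lambda_t$. By (3) and Lemma 1, the points described in Claim 1 have $\|K^{-1}\|\le C$, with $C$ independent of $t\in[0,T]$. The same is overwhelmingly likely at the only local minimizer for $t=0$, where $K=\mathrm{diag}(2\|x^0\|n^{-1}I,-I)$.

By (3) and the implicit function theorem, each such point continues in both directions over a $t$-interval of length $\delta_0$, with $\|K^{-1}\|\le2C$. The number $\delta_0$ does not depend on $n$ or $t$. The inertia of $K$ stays constant, so the continuation consists of local minimizers.

Apply Claim 1 on a fixed finite grid in $[0,T]$ of mesh less than $\delta_0$, which may contain any prescribed $t$. Continuation is then a bijection between the local minimizers at neighbouring grid points. There is exactly one at $t=0$. Hence there is exactly one at every grid point, and they all lie on one regular curve.

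If $\rho<1$ we take $T=1$ and obtain statements 1 and 2. The radius of quadratic convergence of Newton's method along the curve is bounded below independently of $n$. One step at each point of a sufficiently fine fixed grid, followed by iteration at $t=1$, gives statement 3. The optimal value follows from $c_1G_1/(1+\gamma)=\sqrt{\xi'(1-\sigma)}$.

If $\rho>1$, let $t_c<1$ be the first solution of $\rho_t=1$, and take $T<t_c$ close to $t_c$. Then $\Lambda_T$ is as small as we wish. The upper left block of $K^{-1}$ is $(A+B^TB/\tau)^{-1}$, so $\|K^{-1}\|\ge1/\Lambda$. Together with Claim 2 this proves part (b).

Finally let $\rho<1$, and let $\Omega$ be the set of data for which (3) holds at $t=1$ and $P$ has a unique local minimizer, with the bounds above. Replacing $\omega$ by $\omega'$ changes $\Xi_1$ by $O(\|\omega-\omega'\|/\sqrt n)$ in the $C^2$ norm on bounded sets. If this quantity is small, the implicit function theorem and uniqueness give the Lipschitz bound of Definition 1. Otherwise that bound holds because $X$ is bounded. The rest of Theorem 2 is Claim 3. $\Box$

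The main difference from the case $m=0$ is that we do not bound the number of all critical points. The first moment is used only to show that every local minimizer is well conditioned. Uniqueness then comes from the embedding itself.

## 3 Proof of the claims

We fix $t\in(0,1]$ and write $\gamma$ for $\gamma_t$. In exact identities $\alpha_d$ stands for $m_d/n$; all deterministic quantities depend continuously on these ratios.

Let $W$ be a symmetric Gaussian $n\times n$ matrix with independent entries, of variance 1 above the diagonal and 2 on it. Let $Y$ be a standard Gaussian $m\times n$ matrix, and let $D=\mathrm{diag}(d_1\ge\dots\ge d_m)$.

At a point of the sphere, the value, the tangential gradient and the tangential part of the Euclidean Hessian of a Gaussian form of degree $d$ are independent. They are distributed as $N(0,1)$, $N(0,dI)$ and $\sqrt{d(d-1)}\,W$. The Riemannian Hessian is obtained by subtracting the radial derivative times the identity. Put

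$$a=-x\cdot\nabla F_t(x)/n\sim N(0,1/n),\qquad Q_d=\sum_{d_i=d}q_i^2,$$

$$s=a-\tau\sum_ddQ_d,\qquad \nu^2=\frac\gamma{1+\gamma}+\kappa^2\sum_dd(d-1)Q_d,\qquad S=\frac1{1+\gamma}+\kappa^2\sum_ddQ_d.$$

The two parts of $\nabla\Xi_t(x,q)$ are independent, with laws $N(0,SI/n)$ and $N(-\tau q,\kappa^2I/n)$. When the second part vanishes,

$$A=sI+\nu W/\sqrt n,\qquad B=\kappa D^{1/2}Y/\sqrt n. \tag{4}$$

Conditioning on the vanishing of the first part multiplies the component of the columns of $Y$ along $D^{1/2}q$ by $r=((1+\gamma)S)^{-1/2}\le1$, and changes nothing else. After an orthogonal transformation of $\mathbb R^m$, we may keep $Y$ standard and replace $D$ by a diagonal matrix $D'$. Its entries are the eigenvalues of a negative rank-one perturbation of $D$, and

$$d_1\ge d_1'\ge d_2\ge\dots\ge d_m\ge d_m'\ge2r^2,\qquad \det D'=r^2\det D. \tag{5}$$

The sphere has volume $(2\pi e/n)^{n/2}e^{o(n)}$. By the Kac–Rice formula, the mean number of critical points with a property $\mathcal B$ is

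$$\iint p(a,q)\,\mathbb E\big[|\det K|\,1_{\mathcal B}\big]\,da\,dq,\qquad p=\Big(\frac eS\Big)^{n/2}\Big(\frac n{2\pi\kappa^2}\Big)^{m/2}e^{-\frac n2\left(a^2+\tau^2\|q\|^2/\kappa^2\right)+o(n)}. \tag{6}$$

Note that $|\det K|$ equals $\tau^m|\det(A+B^TB/\tau)|$ if $\tau>0$, and $\det(BB^T)\,|\det A|_{\ker B}|$ if $\tau=0$. In particular it increases with $s$ as long as $\Lambda\ge0$.

The matrix $K$ is described by the following functions of $G>0$:

$$L(G)=-1-\log G+sG-\tfrac12\nu^2G^2+\langle\log(\tau+\kappa^2dG)\rangle,$$

$$R(G)=\frac{1-\langle w\rangle}G+\nu^2G,\qquad \chi(G)=\nu^2G^2+\langle w^2\rangle.$$

We have $L'=s-R$ and $R'=-(1-\chi)/G^2$. Let $G_e$ be the solution of $\chi=1$, with $G_e=\infty$ if $\nu=0$. On $(0,G_e)$ the function $L$ is convex, and $R$ decreases to $R_*=\inf_{G>0}R(G)$. For $s>R_*$, the minimizer $G_0$ of $L$ on this interval is the solution of $R=s$.

**Lemma 2**

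*Fix $\eta,C>0$. The following holds uniformly for $|s|,\nu,1/r\le C$.*

1. *$\mathbb P(\Lambda<s-R_*-\eta)\le e^{-cn}$ and $\mathbb P(\Lambda>s-R_*+\eta)\le e^{-cn^2}$.*
2. *If $s\ge R_*+\eta$, then $n^{-1}\log|\det K|-L(G_0)\to0$ in probability, and $\mathbb E(\det K)^2\le e^{2nL(G_0)+o(n)}$.*

*Proof:* Part 1 is trivial for $\nu=0$. By scaling, we may otherwise suppose $s=0$ and $\nu=1$, provided the bounds are uniform in $\zeta=\kappa^2/\tau\in(0,\infty]$. By (5), $\Lambda$ lies between its values for $D$ and for $D$ with one entry deleted, so it suffices to treat $D$.

For the lower tail, let $b\in\mathbb R^m$ run through the vectors whose block of degree $d$ has a given norm $r_d$. Then

$$\Lambda\ge n^{-1/2}\min_{\|p\|=1}\max_b\big(p^TWp+2b^TYp\big)-\sum_d\frac{r_d^2}{\zeta d}.$$

Gordon's inequality [11] states that $\mathbb E\min_p\max_b$ of a centered Gaussian process does not increase if the variances of its increments are kept for equal $p$ and enlarged for different $p$. This applies to the passage to $2(1+\sum r_d^2)^{1/2}g\cdot p+2g'\cdot b$, with independent standard Gaussian vectors $g,g'$. Indeed, $1-(p\cdot p')^2\le\|p-p'\|^2$ and $(\|b\|^2-b\cdot b')(1-p\cdot p')\ge0$. For every $G>0$, the mean of the right side is therefore at least

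$$-\frac1G-G\Big(1+\sum_dr_d^2\Big)+2\sum_dr_d\sqrt{\alpha_d}-\sum_d\frac{r_d^2}{\zeta d}-o(1).$$

Take $G=G_e\in[\sqrt{1-\alpha},1]$ and $r_d=\sqrt{\alpha_d}/(G+1/(\zeta d))$. The bound becomes $-R_*-o(1)$. The normalized min-max is $O(n^{-1/2})$-Lipschitz in the Gaussian entries, which gives the lower tail.

For fixed parameters with $\tau>0$, the spectral distribution of $A+B^TB/\tau$ converges to the free convolution $\pi$ of a semicircle law and a Marchenko–Pastur law ([19], [1, Section 5.4]). Its transform $G(z)=\int(y-z)^{-1}d\pi(y)$ satisfies $R(G(z))=s-z$ for large negative $z$. By analytic continuation this holds for all real $z<\min\operatorname{supp}\pi$. Hence $\min\operatorname{supp}\pi\le s-R_*$.

Choose a smooth $\varphi\ge0$ with compact support below $s-R_*+\eta$ and $\int\varphi\,d\pi>0$. The median of $\operatorname{tr}\varphi(A+B^TB/\tau)$ is at least $cn$. This statistic is $O(1)$-Lipschitz on the convex set $\|Y\|_{HS}\le2n$, whose complement has probability at most $e^{-cn^2}$. Thus it vanishes with probability at most $e^{-cn^2}$, and the upper tail follows.

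For $\zeta=\infty$ the same argument applies to $W|_{\ker Y}$, and $R_*=2\sqrt{1-\alpha}$. Since $\Lambda$ is monotone in $\zeta$ and $R_*$ is continuous on $[0,\infty]$, finitely many values of $\zeta$ give the uniformity.

For part 2 we truncate the logarithm, as in [5]. By part 1 and Lemma 1, there is $c>0$ such that it is overwhelmingly likely that $K$ has no eigenvalue in $(-c,c)$. The statistic $U=\operatorname{tr}\log\max(|K|,c)$ then equals $\log|\det K|$, and it is always an upper bound for it. It is $O(1)$-Lipschitz in the Gaussian entries, so $\mathbb Ee^{2U}\le e^{2\mathbb EU+O(1)}$.

For fixed parameters with $\tau>0$, the quotient $\mathbb EU/n$ tends to $\alpha\log\tau+\int\log y\,d\pi(y)$. This limit equals $L(G_0)$: both have derivative $G_0$ in $s$, and their difference tends to zero as $s\to\infty$. Finally, $\mathbb EU/n$ is Lipschitz in $(s,\nu,\kappa)$ uniformly in $n$, and it changes by $o(1)$ when $D'$ is replaced by $D$. As $L(G_0)$ is continuous, the convergence is uniform and extends to $\tau=0$. $\Box$

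The computation of (6) rests on a change of variables. Fix $G>0$ and put

$$z_i=\sqrt n\,(\tau/\kappa+\kappa d_iG)\,q_i,\qquad y_d=\frac1{m_d}\sum_{d_i=d}z_i^2,\qquad g=\frac{G^2}{1+\gamma},\qquad u=G^2S.$$

Then $\sqrt n\,\kappa d_iGq_i=w_{d_i}z_i$ and $\sqrt n\,\tau q_i/\kappa=(1-w_{d_i})z_i$. Consequently $sG=aG-\langle w(1-w)y\rangle$, and

$$u=g+\langle\theta w^2y\rangle,\qquad \chi=\gamma g+\langle(1-\theta)w^2y\rangle+\langle w^2\rangle, \tag{7}$$

$$GL'(G)=(a-G)G+u-1-\langle w(y-1)\rangle. \tag{8}$$

Let $\psi(y)=y-1-\log y$. Inserting these expressions and using $(1-w)^2+2w(1-w)+(1-\theta)w^2=1-\theta w^2$, we obtain

$$p(a,q)\,e^{nL(G)}dq=e^{\frac n2\left(\psi(u)-(a-G)^2\right)+o(n)}\,(2\pi)^{-m/2}e^{-\|z\|^2/2}dz. \tag{9}$$

Under the standard Gaussian measure, $y$ has the large deviation rate $\frac12\langle\psi(y)\rangle$. The relevant exponent is therefore

$$\Phi(G,a,y)=\tfrac12\big(\psi(u)-(a-G)^2-\langle\psi(y)\rangle\big).$$

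The following inequality is the central point of the proof.

**Lemma 3**

*Let $\rho_t<1$. Suppose that $\max(u,\chi)=1$, and that $L'(G)\ge0$ in case $\chi=1$. Then $\Phi\le0$, with equality only if $y\equiv1$ and $a=G=G_t$.*

*Proof:* If $u=1$, the assertion follows from (2) and (7). Let $u<1$ and $\chi=1$; we show that $\Phi<0$. Put $g_0=1-\langle\theta w^2\rangle$. The difference $g-g_0$ has the sign of $G-G_t$.

Suppose first that $g\ge g_0$. Then $g_0+\langle\theta w^2y\rangle\le u<1$, so $y\not\equiv1$. Since $\psi$ is convex and decreases on $(0,1]$,

$$\psi(u)\le\psi\big(g_0+\langle\theta w^2y\rangle\big)\le\langle\theta w^2\psi(y)\rangle\le\tfrac12\langle\psi(y)\rangle.$$

This gives $\Phi<0$.

Now suppose that $g<g_0$. Then $w\le w(G_t)$ and, as $\gamma<1$, we have $\gamma g_0+\langle(2-\theta)w^2\rangle\le\rho_t<1=\chi$. By (7),

$$\langle(1-\theta)w^2(y-1)\rangle>\gamma(g_0-g)\ge0.$$

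In particular $y\not\equiv1$. Put $\beta=w(1-w)$ and $k=g_0-\langle\beta(1-y)_+\rangle$. We have $0<k\le g_0$, since $\langle\beta+\theta w^2\rangle\le\alpha<1$. From (8) we obtain

$$(a-G)G\ \ge\ g_0-g+\langle(1-\theta)w^2(y-1)\rangle+\langle\beta(y-1)\rangle\ \ge\ (1+\gamma)(k-g).$$

Hence $(a-G)^2\ge(k-g)_+^2/g$. Convexity of $\psi$ gives

$$\psi(u)\le g_0\psi(g/g_0)+\langle\theta w^2\psi(y)\rangle,\qquad g_0\psi(k/g_0)\le\langle\beta\psi(y)\rangle.$$

Furthermore,

$$g_0\psi(g/g_0)-(k-g)_+^2/g\le2g_0\psi(k/g_0).$$

For $k\le g\le g_0$ this follows from monotonicity. For $g\le k$ the left side is maximal at $g=k^2/g_0$, where equality holds. Combining these inequalities,

$$2\Phi\le-\langle(1-\theta w^2-2\beta)\psi(y)\rangle=-\big\langle\big((1-w)^2+(1-\theta)w^2\big)\psi(y)\big\rangle<0.\qquad\Box$$

**Proof of Claim 1:**

By (3) it suffices to count critical points with $\Lambda\ge0$ and $|a|\le C_0$. All integrals below are restricted to these values of $a$.

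We begin with the crude bound

$$\iint p\,\big(\mathbb E(\det K)^2\big)^{1/2}da\,dq\le C^n. \tag{10}$$

If $\tau>0$, the square root is at most $C^n(1+\|q\|^2)^{2n}$, and the Gaussian factor in $p$ gives (10). If $\tau=0$, it is at most $C^nr^2(1+\|q\|^2)^{(n-m)/2}$ by (5). The integrand is then bounded by $C^nn^{m/2}(1+\|q\|^2)^{-m/2-1}$, whose integral over $q$ is $C^n(\pi n)^{m/2}/\Gamma(m/2+1)$. This gives (10) again.

By (10) and the Cauchy–Schwarz inequality, we may discard any region in which $\mathbb P(\Lambda\ge0)\le e^{-cn^2}$. This applies when $s<0$ or $\nu>C_0/\sqrt{1-\alpha}$. Indeed, since $s\le C_0$, the event $\Lambda\ge0$ then forces $W|_{\ker Y}\succeq-\sqrt{(1-\alpha)n}\,I$. In the remaining region $s$, $\nu$, $q$ and $1/r$ are bounded. By Lemma 2 we may also discard its part where $s<R_*-\eta$, for any fixed $\eta>0$.

In what is left, $\min(S^{-1/2},G_e)$ lies in a fixed compact subinterval of $(0,\infty)$. Let $G$ be this number rounded down to a multiple of $1/n$. It takes $O(n)$ values. Monotonicity of the determinant and Lemma 2, applied at $s+2\eta$, give

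$$\big(\mathbb E[(\det K)^21_{\Lambda\ge0}]\big)^{1/2}\le e^{nL(G)+C\eta n+o(n)}.$$

We use (9) for each value of $G$, together with Chernoff's bound $\mathbb P(m_d\psi(y_d)/2>b)\le2e^{-b}$. On any part of the region this yields

$$\iint p\,\big(\mathbb E[(\det K)^21_{\Lambda\ge0}]\big)^{1/2}da\,dq\le e^{n\sup\Phi+C\eta n+o(n)}, \tag{11}$$

where the supremum is taken over the corresponding triples $(G,a,y)$.

The term $\psi(u)$ is bounded, so the triples at which $\Phi$ is above a given level form a relatively compact set. Their limit points, as $n\to\infty$ and $\eta\to0$, satisfy the hypotheses of Lemma 3. This has two consequences.

First, the mean number of counted points for which $(a,Q)$ lies outside a fixed neighbourhood of

$$a=G_t,\qquad Q_d=\frac{\alpha_d\kappa^2}{(\tau+\kappa^2dG_t)^2} \tag{12}$$

is at most $e^{-cn}$. Second, the whole integral (11) is at most $e^{o(n)}$. By the Cauchy–Schwarz and Markov inequalities, any further property that fails with conditional probability at most $e^{-cn}$, uniformly near (12), is overwhelmingly likely to hold at all local minimizers.

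At the point (12), with $G=G_t$, we have $y\equiv1$, $u=1$ and $\chi=\rho_t$, and $s=R(G_t)$ by (8). Define

$$\Lambda_t=R(G_t)-R_*=\int_{G_t}^{G_e}\frac{1-\chi(G)}{G^2}\,dG.$$

This function is positive and at most $(1-\rho_t)/G_t\le\sqrt2(1-\rho_t)$. It is continuous, also at $t=0$, since $0\le R_*\le2\nu$. Lemma 2 gives $|\Lambda-\Lambda_t|\le\delta$.

Since $dG_t>1$, we have $\sum Q_d\le\alpha<1$ at (12). There also $r^2=1-\langle\theta w^2\rangle\ge1/2$. The bound on $BB^T+\tau^2I$ now follows from (5), from $\kappa^2+\tau^2\ge3/4$, and from the overwhelmingly likely inequality $YY^T/n\succeq\frac12(1-\sqrt\alpha)^2I$.

Finally, $F_t(x)/n+a/(1+\gamma)$ is a centered Gaussian variable of variance $O(1/n)$, independent of $a$, $\nabla\Xi_t$ and $K$. This gives the last inequality of the claim. $\Box$

**Proof of Claim 2:**

Here $t=1$ and $w\equiv1$. For $0<\mu<\lambda$ choose

$$G^2=(1+\gamma)(1-\sigma)\mu,\qquad y\equiv\mu,\qquad a=G+(1-\alpha)(1-\mu)/G.$$

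By (7) and (8), we have $u=\mu$, $\chi=\alpha+\mu(\rho-\alpha)<1$ and $L'(G)=0$. Thus $s>R_*$ and $G=G_0$.

Given $\delta>0$, Lemma 2 shows that $\mathbb E[|\det K|1_{\Lambda>0}]\ge e^{n(L(G)-\delta)}$ in a small neighbourhood of this $(a,y)$. By (6), (9) and Cramér's theorem,

$$\liminf\frac1n\log\mathbb EN\ge\Phi=\frac{1-\alpha}2\psi(\mu)-\frac{(1-\alpha)^2(1-\mu)^2}{2G^2}.$$

By (1), $(1+\gamma)(1-\sigma)=(\rho-\alpha)+(1-\alpha)$. Hence $G^2\to(1-\alpha)(1+\lambda)$ as $\mu\to\lambda$, and $\Phi$ tends to the stated expression. It is positive because $\lambda<1$. $\Box$

**Proof of Claim 3:**

Again $t=1$, so $\kappa=1$ and $\tau=0$. Suppose that, along a subsequence, there are $C$-stable selections $X$ on sets $\Omega$ with $\mathbb P(\Omega)\ge c$. Let $I_x$ and $I_d$ be the projections onto the $x$-variables and onto the multipliers of degree $d$. Put

$$G(z)=\tfrac1n\operatorname{tr}I_x(K-z)^{-1},\qquad g_d(z)=\tfrac1n\operatorname{tr}I_d(K-z)^{-1}.$$

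We derive two sets of equations for these functions at $X(\omega)$.

The first set expresses stability. Write $\Xi_1=\langle\omega,T(x,q)\rangle/\sqrt n$, where $T$ has the components $c_1^{-1}\sqrt{\xi_k}\,x^{\otimes k}$ and $q_ix^{\otimes d_i}$. Let $V_0$ have the components $kc_1^{-1}\sqrt{\xi_k}\,x^{\otimes k}$, and zero elsewhere. Let $V_d$ have the components $q_ix^{\otimes d}$ for $d_i=d$, and zero elsewhere. At a critical point, with derivatives taken along $S^n\times\mathbb R^m$,

$$\langle\omega,V_0\rangle=-\sqrt n\,a,\quad \langle\omega,V_d\rangle=0,\quad (DT)^TDV_0=I_x,\quad (DT)^TDV_d=dQ_dI_x+I_d.$$

By Kirszbraun's theorem and projection onto a convex set, $X$ extends to a $(C/\sqrt n)$-Lipschitz map from the whole data space into $\{\|x\|\le1,\ \|q\|\le C\}$. Near a point of $\Omega$, it coincides on $\Omega$ with the branch given by the implicit function theorem. At almost every point of $\Omega$, by the Lebesgue density theorem, its derivative is therefore $-K^{-1}(DT)^T/\sqrt n$. For $U=V\circ X$, with $V=V_0$ or $V_d$, it follows that

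$$\operatorname{div}U=-n^{-1/2}\operatorname{tr}\big(K^{-1}(DT)^TDV\big)\qquad\text{almost everywhere on }\Omega.$$

Every bounded Lipschitz field satisfies [22, Proposition 1.3.1]

$$\mathbb E\big(\langle\omega,U\rangle-\operatorname{div}U\big)^2\le\mathbb E\|U\|^2+\mathbb E\|DU\|_{HS}^2.$$

The right side is $O(1)$, since $DU$ has norm $O(n^{-1/2})$ and rank at most $n+m+1$. On $\Omega$, outside a set of probability $o(1)$, we obtain

$$a=G(0)+o(1),\qquad dQ_dG(0)+g_d(0)=o(1). \tag{13}$$

The second set holds at all points simultaneously. For fixed $(x,q)$ and a fixed number $s$, form the matrix (4) from the derivatives of the data at $x$, without any conditioning. Let $z$ lie in the segment $[i,2i]$. The functions $G(z)$ and $g_d(z)$ are $O(1/n)$-Lipschitz in the Gaussian entries, so a deviation $\delta$ from their means has probability at most $2e^{-c\delta^2n^2}$. Taking block traces in $(K-z)(K-z)^{-1}=I$ and integrating by parts in these entries gives

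$$G\Big(s-z-\nu^2G-\sum_dd\,g_d\Big)=1+o(1),\qquad -g_d\,(z+dG)=\alpha_d+o(1). \tag{14}$$

Under (3), these traces are Lipschitz in $(x,q,s,z)$ on bounded sets, and such a set has a $\delta$-net with $(C/\delta)^{O(n)}$ points. With probability tending to one, (14) therefore holds uniformly. In particular it holds at $X(\omega)$ with $s=a$.

Choose data $\omega_n\in\Omega$ satisfying (3), (13) and (14). The functions $G$ and $g_d$ are Stieltjes transforms of positive measures supported in a fixed compact set that avoids $0$. Along a subsequence these measures converge, and so do $a$ and $Q_d$. The limits satisfy (13) and (14) exactly, and by analytic continuation (14) also holds near $z=0$.

Write $G=G(0)$, which is nonzero by (14). We find $a=G$, $g_d(0)=-\alpha_d/(dG)$ and $Q_d=\alpha_d/(dG)^2$. Hence

$$\nu^2G^2=\frac{\gamma G^2}{1+\gamma}+\alpha-\sigma,\qquad G^2=1-\alpha+\nu^2G^2.$$

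These equations give $G^2=(1+\gamma)(1-\sigma)$ and $\nu^2G^2+\alpha=\rho$. Eliminating $g_d$ from (14), we have

$$a-z=\frac1{G(z)}+\nu^2G(z)-\sum_d\frac{\alpha_dd}{z+dG(z)}.$$

Differentiation at $z=0$ yields

$$(1-\rho)\,G'(0)=G^2+\sigma>0.$$

The derivative of a Stieltjes transform at a real point outside the support is positive. Therefore $\rho<1$. $\Box$

This completes the proof of Theorems 1 and 2.

## 4 Examples and conclusions.

*Nearest points on a random variety.* For a linear objective we have $\gamma=0$, and $P$ asks for the point of $M$ nearest to a given random direction. The condition $\rho<1$ becomes

$$\lim_{n\to\infty}\frac1n\sum_{i=1}^m\Big(2-\frac1{d_i}\Big)<1,$$

and the spherical distance to $M$ then tends to $\arcsin\sqrt\sigma$. For quadrics the threshold is $m/n=2/3$, and for cubics it is $3/5$. Every limiting ratio $\alpha\le1/2$ is below the threshold, whatever the degrees.

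Each connected component of $M$ contains a local minimizer. Under the displayed condition it is therefore overwhelmingly likely that $M$ is nonempty and connected.

*Quadratic problems.* Suppose that the constraints are quadratic and that the objective has a linear and a quadratic part. Then $\gamma=2\xi_2/(\xi_1+2\xi_2)$, and $\rho<1$ is equivalent to

$$\alpha<\frac{2(1-\gamma)}{3-\gamma}.$$

In this range the nonconvex problem is solved globally by a number of Newton steps that does not depend on the dimension.

*No constraints.* For $m=0$ we have $\rho=\xi''/\xi'$, which is the threshold of [8]. If $f$ is a form of degree $k\ge3$, the bound of Claim 2 equals $\frac12\log(k-1)-(k-2)/k$, the exponent computed in [2].

The results have three limits. Inequality constraints are not treated. For $\rho>1$ we prove that the conditioning along the curve degenerates, but not that the curve contains a turning point, and the exponential number of local minimizers is established only in the mean. Finally, Theorem 2 concerns stable selections; it does not exclude procedures whose Lipschitz constants or condition numbers grow with $n$.

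## References

[1] Anderson G.W., Guionnet A. and Zeitouni O., An Introduction to Random Matrices, Cambridge University Press, 2010.

[2] Auffinger A., Ben Arous G. and Černý J., Random matrices and complexity of spin glasses, Comm. Pure Appl. Math. 66 (2013), 165-201.

[3] Azaïs J.-M. and Wschebor M., Level Sets and Extrema of Random Processes and Fields, Wiley, 2009.

[4] Belius D., Černý J., Nakajima S. and Schmidt M., Triviality of the geometry of mixed $p$-spin spherical Hamiltonians with external field, J. Stat. Phys. 186 (2022).

[5] Ben Arous G., Bourgade P. and McKenna B., Exponential growth of random determinants beyond invariance, Probab. Math. Phys. 3 (2022).

[6] Bouza Allende G. and Guddat J., A new regular multiplier embedding, Kybernetika 49 (2013).

[7] Dentcheva D., Guddat J., Rückmann J.-J. and Wendler K., Pathfollowing methods in nonlinear optimization III: Lagrange multiplier embedding, ZOR 41 (1995), 127-152.

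[8] Fyodorov Y.V., High-dimensional random fields and random matrix theory, Markov Process. Related Fields 21 (2015).

[9] Gollmer R., Guddat J., Guerra F., Nowack D. and Rückmann J.-J., Pathfollowing methods in nonlinear optimization I: penalty embedding, in: Parametric Optimization and Related Topics III, Peter Lang, 1993, 163-214.

[10] Gómez Bofill W., On generic quadratic penalty embeddings for nonlinear optimization problems, preprint, 1997.

[11] Gordon Y., Some inequalities for Gaussian processes and applications, Israel J. Math. 50 (1985), 265-289.

[12] Goyens F. and Grapiglia G.N., Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints, arXiv:2601.02134.

[13] Guddat J., Guerra F. and Jongen H.Th., Parametric Optimization: Singularities, Pathfollowing and Jumps, Wiley and Teubner, 1990.

[14] Huang B. and Sellke M., Tight Lipschitz hardness for optimizing mean field spin glasses, arXiv:2110.07847.

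[15] Huang B. and Sellke M., Strong topological trivialization of multi-species spherical spin glasses, arXiv:2308.09677.

[16] Huang B. and Sellke M., Strong low degree hardness for stable local optima in spin glasses, arXiv:2501.06427.

[17] Jongen H.Th., Jonker P. and Twilt F., Critical sets in parametric optimization, Math. Program. 34 (1986), 333-353.

[18] Kent-Dobias J., On the topology of solutions to random continuous constraint satisfaction problems, arXiv:2409.12781.

[19] Marchenko V.A. and Pastur L.A., Distribution of eigenvalues for some sets of random matrices, Math. USSR Sb. 1 (1967), 457-483.

[20] Montanari A. and Subag E., Solving systems of random equations via first and second-order optimization algorithms, arXiv:2306.13326.

[21] Montanari A. and Subag E., Tight Lipschitz hardness for solving random polynomial equations, arXiv:2611.28390.

[22] Nualart D., The Malliavin Calculus and Related Topics, 2nd ed., Springer, 2006.

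[23] Poore A.B. and Al-Hassan Q., The expanded Lagrangian system for constrained optimization problems, SIAM J. Control Optim. 26 (1988), 417-427.

[24] Shub M. and Smale S., Complexity of Bezout's theorem II: volumes and probabilities, in: Computational Algebraic Geometry, Birkhäuser, 1993, 267-285.
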